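\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\ms}{\mu^\star}
\newcommand{\ps}{p^\star}
\newcommand{\Crel}{C_{\mathrm{rel}}}
\DeclareMathOperator{\fr}{fr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short proofs of the Vaze--Nair theorems\\ for two sided matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A platform that matches price-sensitive customers to an exogenous stream of servers is considered. Vaze and Nair established two theorems for this setting, and we give a short, self-contained proof of each. For their loss model, with linear price sensitivity and their relaxed objective, one summation shows that a bang-bang policy is optimal, and identifies its threshold and value. For their queueing model, we show that bi-modal matching with threshold $U$ is within $O((\log U/U)^2)$ of the optimal profit. As in their analysis, we assume that servers arrive strictly faster than customers at the optimal static price, that customer arrivals have finite positive variance, and that the profit function is twice differentiable at the optimal revenue rate. Two one-step drift inequalities replace the large deviations argument.
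\end{abstract}

\section{Introduction}

Ride hailing, delivery and crowdsourcing platforms face random arrivals on both sides of their market. Such a platform can steer demand through the price it posts, and can choose when to pair the customers and servers who are waiting. It is useful to know when simple rules for these two decisions are optimal, or nearly so.

Vaze and Nair \cite{VN} studied this question when only the customers react to price. In their \emph{loss model}, a customer who finds no server leaves, and the platform weighs revenue against the cost of idle servers. They showed that for linear price sensitivity and a relaxed objective, some optimal policy is bang-bang. In their \emph{queueing model}, both sides wait, and the platform maximizes the long run average of a concave function of its revenue. They showed that a static price, combined with two matching rates separated by a threshold at $U/2$, loses $O((\log U/U)^2)$. This paper gives simpler proofs of both theorems.

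\noindent {\bf Prior Work:} The bang-bang theorem is proved in \cite{VN} by passing to a family of constrained problems. A policy of the wrong shape is then improved by perturbing two adjacent rates while the mean queue length is held fixed, in the manner of \cite{CKN}. Monotone optimal policies for service rate control are classical \cite{Crabill,GH}, and cutoff policies have been derived in a related model by optimizing over stationary distributions \cite{CT}. We also work with the stationary distribution. The differences that we bound are those that arise when a geometric component is factored out of the queue length, as in the decomposition of Fuhrmann and Cooper \cite{FC}.

The analysis of the queueing model in \cite{VN} adapts that of Srivastava and Koksal \cite{SK} for energy harvesting nodes. Its main task is to bound the probability of an \emph{outage}, a slot with no matches. To this end, time is cut into blocks, Chernoff bounds are summed over the blocks, an inf-sup problem is solved for the decay exponent, and the exponent is expanded for small drift. More recently, Onyeze et al.\ \cite{OSHB} bounded the stockouts of a two-rate rule for a single store, using renewal-reward theory and optional stopping. Qu and Varma \cite{QV} analysed two-rate and fully dynamic rules for a single birth-death queue.

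Exponential test functions are a standard tool \cite{Kingman,Hajek}, as is setting an average drift to zero \cite{ES}. The closest precedent for our use of them is Neely \cite{Neely}, who keeps a queue away from its empty state with an exponential Lyapunov function. The algorithm, the Jensen upper bound and the second order expansion of the profit are taken from \cite{VN,SK}.

\noindent {\bf Our Contributions:} Our proofs invoke no result of the papers above. Beyond elementary inequalities, they use only the strong law of large numbers, for i.i.d.\ sequences and for martingales with bounded increments.

\subsubsection{Loss System}
For linear price sensitivity and the relaxed objective, we sum one elementary inequality over the states. This bounds the value of every policy, and a bang-bang policy meets the bound term by term. No constrained problem, perturbation or separate existence argument is needed. The proof also shows that the threshold is finite, and that the intermediate price allowed in \cite{VN} can be dropped.

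\subsubsection{Queueing System}
We assume, as the analysis in \cite{VN} does, a strict surplus of servers, finite positive variance of customer arrivals, and a profit function that is twice differentiable at the optimal revenue rate. The outage frequency is then bounded by looking one slot ahead, once for each queue. The argument needs no steady state, and the profit guarantee holds almost surely from every initial state. It covers all values $\beta\ge1$ of the algorithm's tuning parameter, where \cite{VN} takes $\beta\ge2$. Separately, we verify that the customer queue is stable, with mean length at most $U/2+O(U/\log U)$.

\section{Loss model}

\subsection{Model and Preliminaries}

Servers arrive in a Poisson stream of rate $\lambda>0$ and wait. A policy posts a price $p_i\in[p_{\min},p_{\max}]$ when $i$ servers are waiting, with $p_0=p_{\max}$. Customers then arrive at rate $\mu_i=g(p_i)$, and each takes a server if there is one. The number of waiting servers is thus a birth-death chain, with birth rate $\lambda$ and with death rate $\mu_i$ in state $i\ge1$.

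Only policies that make the chain positive recurrent are allowed. Let $\pi$ be the stationary distribution, and let $N$ have law $\pi$. For a weight $w>0$, the relaxed objective of \cite{VN} is
$$\Crel=\sum_{i\ge0}\pi_ip_i-w\,\E[N].$$

\begin{assumption}\label{ass:linear}
$g(p)=\beta-\alpha p$ with $\alpha,\beta>0$. The extreme rates satisfy $\mu_{\max}:=g(p_{\min})>\lambda$ and $\mu_{\min}:=g(p_{\max})>0$.
\end{assumption}

Detailed balance reads $\pi_i\mu_i=\lambda\pi_{i-1}$ for $i\ge1$, so $\sum_{i\ge0}\pi_i\mu_i=\lambda+\pi_0\mu_{\min}$. Substituting $p_i=(\beta-\mu_i)/\alpha$ gives, as in \cite{VN},
\begin{equation}\label{eq:rewrite}
\Crel=\frac{\beta-\lambda}{\alpha}-w\big(\E[N]+\kappa\pi_0\big),\quad \kappa:=\frac{\mu_{\min}}{\alpha w}.
\end{equation}

\subsection{Linear price sensitivity: An explicit optimal policy}

Put $r=\lambda/\mu_{\max}<1$ and $R=\lambda/\mu_{\min}$. Define $x>0$ by
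\begin{equation}\label{eq:x}
x+(R-r)\sum_{i\ge1}(x-i)^+R^{i-1}=(1-r)\kappa .
\end{equation}
There is exactly one solution, since the left side is continuous and increases strictly from $0$ to $\infty$ on $x\ge0$.

\begin{theorem}\label{thm:loss}
Under Assumption~\ref{ass:linear}, $\Crel$ is maximized by the policy
$$p_i=\begin{cases}p_{\max}&\text{for } i\le x,\\ p_{\min}&\text{for } i>x,\end{cases}$$
and the maximum is $\frac{\beta-\lambda}{\alpha}-w\big(x+\frac{r}{1-r}\big)$.
\end{theorem}

This is the bang-bang form asserted in \cite[Theorem~1]{VN}, with switching state $\ell^*=\lfloor x\rfloor+1$ and price $p_{\min}$ in that state.

\begin{proof}
Take any policy with $\E[N]<\infty$; the others have value $-\infty$. Detailed balance gives $r\pi_{i-1}\le\pi_i\le R\pi_{i-1}$, and hence
\begin{equation}\label{eq:box}
0\le\pi_i-r\pi_{i-1}\le(R-r)R^{i-1}\pi_0\qquad(i\ge1).
\end{equation}
Multiply by $x-i$ and sum, using the upper bound for $i\le x$ and the lower bound for $i>x$. By \eqref{eq:x},
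$$\sum_{i\ge1}(x-i)(\pi_i-r\pi_{i-1})\le(1-r)\kappa\pi_0-x\pi_0.$$
The left side equals $(1-r)(x-\E[N])+r-x\pi_0$. Therefore
$$\E[N]+\kappa\pi_0\ge x+\frac{r}{1-r}.$$
The stated policy has $\lambda/\mu_i=R$ for $i\le x$ and $\lambda/\mu_i=r<1$ for $i>x$. It is thus positive recurrent with finite mean, and it attains each bound that we used from \eqref{eq:box}. The theorem follows from \eqref{eq:rewrite}.
\end{proof}

\section{Queueing Model}

Notation in this section is independent of the last. In slot $t=0,1,\dots$, the platform posts a price $p(t)$ from an interval in $[0,\infty)$. Then $A(t)\ge0$ servers and $B(t)\ge0$ customers arrive. Given the past and the price, $A(t)$ has a fixed law with mean $\lambda$, while $B(t)$ has a law determined by $p(t)$, with mean $\mu(p(t))$. The function $\mu$ is continuous, concave and non-increasing.

The platform matches $M(t)$ of the available pairs, where fractional amounts are allowed as in \cite{VN}. At most $\bar S$ servers can wait. Starting from any fixed state, the server and customer queues obey
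\begin{align*}
S(t+1)&=\min\{S(t)+A(t)-M(t),\bar S\},\\
C(t+1)&=C(t)+B(t)-M(t).
\end{align*}
When matched, a customer pays the price that was posted on its arrival. Let $P(t)$ be the revenue collected in slot $t$. For a concave non-decreasing $V:[0,\infty)\to\mathbb{R}$, the profit is
$$\bV=\liminf_{T\to\infty}\frac1T\sum_{t<T}V(P(t)).$$
Using $\liminf$ avoids assuming that the limit exists. The customer queue is \emph{stable} if $\limsup_T\frac1T\sum_{t<T}\E[C(t)]<\infty$. Let $\bV_\opt$ be the supremum of $\E[\bV]$ over causal policies that keep it stable.

Let $\ps$ maximize $p\mu(p)$ subject to $\mu(p)\le\lambda$. Write $\ms=\mu(\ps)$, and let $\sigma^2$ be the variance of $B(t)$ at price $\ps$.

\begin{assumption}\label{ass:q}
(i) $\lambda>\ms$. (ii) $0<\sigma^2<\infty$. (iii) $V$ is twice differentiable at $\ps\ms$.
\end{assumption}

\begin{remark}
All three conditions are in force in \cite{VN}. Condition (i) is the standing assumption under which the theorem is stated there. (The case $\lambda=\ms$ is mentioned there without proof, with a different price and an extra penalty; we do not treat it.) Condition (ii) is what makes the parameter $\delta$ below finite and positive. Condition (iii) is used in the Taylor expansion in \cite{VN}, and Remark~\ref{rem:kink} shows that it cannot simply be omitted.
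\end{remark}

\begin{lemma}\label{lem:ub}
Under Assumption~\ref{ass:q}, $\bV_\opt\le V(\ps\ms)$.
\end{lemma}

{\bf Algorithm} $\cA$ \cite{VN}: Fix a constant $\beta$ and a threshold $U<\bar S$, and put
$$\delta=\beta\sigma^2\,\frac{\log U}{U},\qquad N(t)=\min\{S(t),C(t)\}.$$
Post the price $\ps$ in every slot, and match
$$M(t)=\begin{cases}
0&\text{if } N(t)<\ms-\delta,\\
\ms-\delta&\text{if } \ms-\delta\le N(t)\le U/2,\\
\ms+\delta&\text{if } N(t)>U/2.
\end{cases}$$

Throughout, $U$ is sufficiently large. In particular $U\ge4\ms$ and $\delta<\min\{\ms,(\lambda-\ms)/2\}$, so that $0\le M(t)\le N(t)$. Neither the required size of $U$ nor the constants in $O(\cdot)$ depend on $\bar S$ or on the initial state.

\begin{theorem}\label{thm:q}
Under Assumption~\ref{ass:q}, for each fixed $\beta\ge1$, the profit of algorithm $\cA$ satisfies, almost surely,
$$\bV_\cA\ge\bV_\opt-O\left(\left(\frac{\log U}{U}\right)^2\right).$$
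\end{theorem}

\emph{Proof Sketch:} Expand the profit to second order about the matching rate $\ms$. The linear term can lose on average only when servers are scarce. The quadratic term is $O(\delta^2)$ except in an outage. It therefore suffices to show that each queue is rarely short, which is the content of the next two lemmas. Complete proofs are in the appendices.

For a process $X$, define the \emph{drift}
$$\D X(t)=\E[X(t+1)-X(t)\mid\mathcal F_t],$$
where $\mathcal F_t$ is the history before the arrivals of slot $t$. For a condition $H$ on the state, define the \emph{frequency}
$$\fr(H)=\limsup_{T\to\infty}\frac1T\,\#\{t<T: H\text{ holds in slot }t\}.$$
The following lemmas concern algorithm $\cA$ with $\beta\ge1$, and use only parts (i) and (ii) of Assumption~\ref{ass:q}.

\begin{lemma}\label{lem:servers}
For each sufficiently small $\eta>0$ there is a $c>0$, independent of $U$, such that $Y(t)=e^{\eta(U/2-S(t))}$ satisfies
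\begin{equation}\label{eq:Y}
\D Y\le e^{-\eta U/2}-cY.
\end{equation}
Moreover, $\fr(S\le U/2)\le e^{-\eta U/2}/c$ almost surely.
\end{lemma}

\begin{lemma}\label{lem:customers}
Almost surely, $\fr(C<\ms-\delta)=O(\delta U^{-\beta})$.
\end{lemma}

The last lemma is not used to prove Theorem~\ref{thm:q}. It confirms that $\cA$ meets the stability constraint, even though some servers are turned away at the cap $\bar S$.

\begin{lemma}\label{lem:stable}
The customer queue is stable, and
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[C(t)]\le\frac U2+O\left(\frac{U}{\log U}\right).$$
\end{lemma}

{\it Discussion:} The two queues can be handled separately because a shortage in one only slows the depletion of the other. Lemma~\ref{lem:servers} uses only that $M\le\ms+\delta$. Lemma~\ref{lem:customers} uses only that the higher rate requires $C>U/2$, and that matching stops when $C<\ms-\delta$. Together they bound the outage frequency by $O(\delta U^{-\beta})$, which improves the $O(U^{-\beta})$ of \cite{VN} by a factor of $\delta$. That factor is why $\beta\ge1$ suffices. The leading term $U/2$ in Lemma~\ref{lem:stable} is consistent with the simulations in \cite{VN}.

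\section{Conclusions}

Both theorems of \cite{VN} follow from local inequalities. In the loss model, with linear price sensitivity and the relaxed objective, summing the bounds on $\pi_i-r\pi_{i-1}$ yields an optimal policy and its value. In the queueing model, under Assumption~\ref{ass:q}, averaging the drift of one exponential for each queue yields the outage bound behind the profit guarantee.

\begin{thebibliography}{99}

\bibitem{VN} R.~Vaze and J.~Nair, ``Non-asymptotic near optimal algorithms for two sided matchings,'' arXiv:2207.11656, 2022.

\bibitem{CKN} K.~Chaudhary, V.~Kavitha, and J.~Nair, ``Dynamic scheduling in a partially fluid, partially lossy queueing system,'' arXiv:1904.06480, 2019.

\bibitem{Crabill} T.~B. Crabill, ``Optimal control of a service facility with variable exponential service times and constant arrival rate,'' \emph{Management Science}, vol.~18, no.~9, pp.~560--566, 1972.

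\bibitem{GH} J.~M. George and J.~M. Harrison, ``Dynamic control of a queue with adjustable service rate,'' \emph{Operations Research}, vol.~49, no.~5, 2001.

\bibitem{CT} Y.-K. Che and O.~Tercieux, ``Optimal queue design,'' arXiv:2307.07746, 2023.

\bibitem{FC} S.~W. Fuhrmann and R.~B. Cooper, ``Stochastic decompositions in the M/G/1 queue with generalized vacations,'' \emph{Operations Research}, vol.~33, no.~5, 1985.

\bibitem{SK} R.~Srivastava and C.~E. Koksal, ``Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage,'' arXiv:1009.0569.

\bibitem{OSHB} C.~Onyeze, S.~R. Sinclair, C.~Hssaine, and S.~Banerjee, ``Sequential fair allocation with replenishments: A little envy goes an exponentially long way,'' arXiv:2508.21753, 2025.

\bibitem{QV} T.~Qu and S.~M. Varma, ``Efficiency-reward trade-off in queues with dynamic arrivals,'' arXiv:2602.00351, 2026.

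\bibitem{Kingman} J.~F.~C. Kingman, ``A martingale inequality in the theory of queues,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~60, 1964.

\bibitem{Hajek} B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol.~14, no.~3, 1982.

\bibitem{ES} A.~Eryilmaz and R.~Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Systems}, vol.~72, 2012.

\bibitem{Neely} M.~J. Neely, ``Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~24, no.~8, 2006.

\end{thebibliography}

\onecolumn
\section{Appendices}

\subsection{Proof of Lemma~\ref{lem:ub}}

\begin{proof}
Since $\mu$ is concave and non-increasing, $p\mu(p)$ is concave for $p\ge0$. The constraint $\mu(p)\le\lambda$ is slack at $\ps$, so $\ps$ is a local, and hence global, maximizer of $p\mu(p)$. Thus $\E[p(t)B(t)]\le\ps\ms$ under any causal policy. If the initial customers owe $P_0$ in total, then concavity and monotonicity of $V$ give
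$$\frac1T\sum_{t<T}V(P(t))\le V\Big(\frac{P_0}{T}+\frac1T\sum_{t<T}p(t)B(t)\Big).$$
By Jensen's inequality, the right side has expectation at most $V(P_0/T+\ps\ms)$. Since $V\ge V(0)$, Fatou's lemma yields $\E[\bV]\le V(\ps\ms)$.
\end{proof}

For a policy that uses finitely many prices, the same display and the strong law, applied to each price, give $\bV\le V(\ps\ms)$ almost surely as well.

\subsection{Proof of Theorem~\ref{thm:q}}

\begin{proof}
Let $f(y)=V(\ps y)$. Every new customer pays $\ps$, so $\bV_\cA=\liminf_T\frac1T\sum_{t<T}f(M(t))$. The function $f$ is twice differentiable at $\ms$ and bounded on $[0,2\ms]$. Hence there is a constant $L\ge0$ such that
\begin{equation}\label{eq:taylor}
f(y)\ge f(\ms)+f'(\ms)(y-\ms)-L(y-\ms)^2\qquad(0\le y\le2\ms).
\end{equation}
We average this inequality over time, with $y=M(t)$.

For the quadratic term, $(M-\ms)^2\le\delta^2+(\ms)^2\one\{M=0\}$. If $M=0$, then $S\le U/2$ or $C<\ms-\delta$. Since $\beta\ge1$, Lemmas~\ref{lem:servers} and~\ref{lem:customers} give $\fr(M=0)=O(\delta U^{-\beta})=O(\delta^2)$.

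For the linear term, let $\tau$ be the last slot in $\{1,\dots,T\}$ with $C(\tau)\le U/2$, and let $\tau=0$ if there is none. All but at most $U/2$ of the customers who arrived before slot $\tau$ were matched before it. For $\tau<t<T$, we have $M(t)>\ms$ unless $S(t)\le U/2$. Allowing a shortfall of $\ms$ in slot $\tau$ itself, we get
$$\sum_{t<T}(M(t)-\ms)\ge\sum_{t<\tau}(B(t)-\ms)-\frac U2-\ms-\ms\sum_{t<T}\one\{S(t)\le U/2\}.$$
By the strong law, $\max_{n\le T}|\sum_{t<n}(B(t)-\ms)|=o(T)$ almost surely. Therefore, by Lemma~\ref{lem:servers},
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}(M(t)-\ms)\ge-\ms\fr(S\le U/2)\ge-O(\delta^2).$$

Since $f'(\ms)\ge0$, \eqref{eq:taylor} now gives $\bV_\cA\ge V(\ps\ms)-O(\delta^2)$. Lemma~\ref{lem:ub} completes the proof.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:servers} and~\ref{lem:customers}}

Both proofs use the following fact. If $X$ is a bounded adapted process and $a,b>0$ are constants, then
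\begin{equation}\label{eq:avg}
\D X\le a-b\,\one\{H\}\ \text{ in every slot}\quad\Longrightarrow\quad\fr(H)\le a/b\ \text{ almost surely.}
\end{equation}
Indeed, $\sum_{t<T}\D X(t)$ differs from the bounded quantity $X(T)-X(0)$ by a martingale with bounded increments. Such a martingale is $o(T)$ almost surely, so the time average of $\D X$ tends to zero.

\begin{proof}[Proof of Lemma~\ref{lem:servers}]
Let $m=(\lambda+\ms)/2$, so that $M(t)\le m<\lambda$. The function $\eta\mapsto\E[e^{\eta(m-A(t))}]$ equals $1$ at $\eta=0$, and its right derivative there is $m-\lambda<0$. For each small $\eta>0$, its value is therefore $1-c$ for some $c>0$. Since $S(t+1)\ge\min\{S(t)+A(t)-m,\,U\}$,
$$Y(t+1)\le Y(t)\,e^{\eta(m-A(t))}+e^{-\eta U/2}.$$
Taking conditional expectations gives \eqref{eq:Y}. Finally, $\one\{S\le U/2\}\le Y\le e^{\eta U/2}$, so \eqref{eq:avg} gives the frequency bound.
\end{proof}

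\begin{proof}[Proof of Lemma~\ref{lem:customers}]
Let $\theta>0$ solve $\sigma^2\theta e^{\theta\ms}=2\delta$. Then $\theta\le2\delta/\sigma^2$, and so $\theta=(2\delta/\sigma^2)e^{-\theta\ms}=2\delta/\sigma^2-O(\delta^2)$. Since $\delta^2U\to0$, it follows that $e^{-\theta U/2}=O(U^{-\beta})$.

Taylor's theorem gives $e^y\le1+y+\frac12y^2e^{\theta\ms}$ for all $y\le\theta\ms$. Since $B(t)\ge0$, we may take $y=\theta(\ms-B(t))$, and obtain
$$\E\big[e^{\theta(\ms-B(t))}\big]\le1+\tfrac12\theta^2\sigma^2e^{\theta\ms}=1+\theta\delta\le e^{\theta\delta}.$$
Hence the bounded process $X(t)=e^{-\theta C(t)}$ satisfies
$$\D X\le e^{-\theta C}\big(e^{\theta(M-\ms+\delta)}-1\big).$$
The right side is positive only when $M=\ms+\delta$, and in that case $C>U/2$. When $C<\ms-\delta$, we have $M=0$ and $e^{-\theta C}\ge e^{-\theta\ms}$. Thus
$$\D X\le\underbrace{e^{-\theta U/2}\big(e^{2\theta\delta}-1\big)}_{a}-\underbrace{e^{-\theta\ms}\big(1-e^{-\theta(\ms-\delta)}\big)}_{b}\,\one\{C<\ms-\delta\}.$$
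As $U\to\infty$, we have $a=O(\theta\delta U^{-\beta})$ and $b\sim\theta\ms$. The lemma follows from \eqref{eq:avg}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}

\begin{proof}
Choose $\eta$ so that Lemma~\ref{lem:servers} applies to both $\eta$ and $2\eta$, and let $Y$ and $c$ correspond to $\eta$. Taking expectations in \eqref{eq:Y} for $2\eta$ and iterating gives $\limsup_t\E[Y(t)^2]=O(1)$. Put $k=2\ms/c$ and $Z=C-U/2+k(Y-1)$. By \eqref{eq:Y},
$$\D Z\le\ms-M-2\ms Y+ke^{-\eta U/2}.$$
Suppose that $Z>0$. If $Y\ge1$, then $2\ms Y\ge\ms+\delta$. If $Y<1$, then both $S$ and $C$ exceed $U/2$, so $M=\ms+\delta$. In either case $\D Z\le-\delta+ke^{-\eta U/2}\le-\delta/2$ for large $U$.

Write $d(t)=Z(t+1)-Z(t)=B(t)-M(t)+k(Y(t+1)-Y(t))$. Its second moment is finite, and $\limsup_t\E[d(t)^2]=O(1)$. The inequality $((z+d)^+)^2\le(z^++d)^2$ now gives
$$\E\big[(Z(t+1)^+)^2\big]\le\E\big[(Z(t)^+)^2\big]-\delta\,\E[Z(t)^+]+\E[d(t)^2].$$
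Summing over $t<T$ shows that $\limsup_T\frac1T\sum_{t<T}\E[Z(t)^+]=O(1/\delta)=O(U/\log U)$. Since $C\le U/2+k+Z^+$, the lemma follows.
\end{proof}

\begin{remark}\label{rem:kink}
Theorem~\ref{thm:q} can fail if $V$ has a corner at $\ps\ms$. Let $\ps>0$ and $V(y)=\min\{y,\ps\ms\}$. The shortfall from $V(\ps\ms)$ in a slot is $\ps(\ms-M)^+$. Since $|M-\ms|\ge\delta$, this is at least $\ps(\delta+\ms-M)/2$. The long run average of $M$ cannot exceed the arrival rate $\ms$, so $\bV_\cA\le V(\ps\ms)-\ps\delta/2$. Now let $\bar S>U^2$. By Lemmas~\ref{lem:servers}--\ref{lem:stable}, the same algorithm with threshold $U^2$ is stable and has average shortfall $O(\log U/U^2)$. Hence $\bV_\opt-\bV_\cA=\Omega(\log U/U)$.
\end{remark}

\end{document}
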